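# Overspecified Mixture Discriminant Analysis: The Exact Sample Size for Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolatov et al. (2025) showed that the EM algorithm trains an overspecified Mixture Discriminant Analysis (MDA) classifier exponentially fast when its two components have unequal weights $p$ and $1-p$. We determine exactly how many observations per dimension this requires. Below an explicit threshold $\gamma^*(p)$ for $d/n$, the classifier converges exponentially to linear discriminant analysis from a ball of constant radius, and from everywhere if $1/2<p\le0.7$. Above the threshold, exponential convergence of the classification error fails on every such ball. Moreover, from every data-independent start of fixed positive norm, the KL divergence after $t$ steps is not even $o(1/\log t)$. For $p$ up to about $0.909$, the threshold is the point of linear instability. For larger $p$, EM fails earlier, by memorizing individual observations. As $p\to1$, the threshold grows like $\frac14\log\frac1{1-p}$, whereas linear stability persists up to about $\frac1{4(1-p)}$.

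## 1 Introduction

Linear discriminant analysis (LDA; Fisher, 1936) models each class by one Gaussian. For two equally likely classes $\mathcal N(\pm\mu,I)$ in $\mathbb R^d$, it estimates $\mu$ by a sample mean $\hat\mu$ and predicts $\operatorname{sgn}(\hat\mu^\top x)$. Mixture discriminant analysis (Hastie and Tibshirani, 1996) instead models each class by a Gaussian mixture, fitted by the EM algorithm. Since the right number of components is seldom known, the mixture is often overspecified.

Bolatov et al. (2025) studied the basic case, in which each class is Gaussian and the model has two components with weights $p\neq1-p$. They found that unequal weights make the extra component computationally cheap: a logarithmic number of EM iterations suffices. Their sample-size condition does not explicitly involve $d$ or $p$. We ask how far this guarantee extends.

The answer is a sharp threshold in $d/n$, set by whichever of two obstructions comes first.

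- **Spectral instability.** The top eigenvalue of the sample covariance becomes large enough to pull the two components apart.
- **Memorization.** An observation assigned to the minority component moves that component toward itself, far enough to sustain the assignment.

The first obstruction is visible in the Jacobian of the EM map at the LDA solution. The second is not. It places exponentially many fixed points in every ball of constant radius while LDA is still linearly stable. We prove that there is no third local obstruction.

**Notation.** We write $\Phi$ for the standard normal c.d.f., $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable. Scalar functions act on vectors entrywise. "W.h.p." means with probability tending to one. Positive constants $c,C$ may change between lines and never depend on $n$, $d$ or the iteration number.

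## 2 Related Work

The closest quantitative result is Theorem 1 of Dwivedi et al. (2020). With known centre and variance, it gives geometric convergence of unbalanced sample EM, up to statistical error, when $n\ge Cd/(2p-1)^4$. Weinberger and Bresler (2022) obtain adaptive rates for unbalanced mixtures, and Assylbekov et al. (2025) extend exponential convergence to simplex configurations. Zhou et al. (2025) and Zhang et al. (2026) study overspecified gradient EM for separated true components. We know of no earlier exact threshold, or matching lower bound, for exponential convergence of overspecified MDA.

The spectral mechanism is classical in statistical physics (Rose et al., 1990; Barkai and Sompolinsky, 1994). Self-sustaining assignments appear in Silva-Sánchez and Lederman (2025), who show that almost every partition is a fixed point of $k$-means when the noise and dimension are large. Liu et al. (2024) show that individual observations can spoil the local landscape of phase retrieval. Here we locate the exact onset of this effect for EM and prove its consequences for trajectories and classification error.

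We use the state evolution of first-order methods (Celentano et al., 2020; Han, 2025). Our global result uses a uniform version of a Wasserstein bound of Montanari and Zhou (2022). Standard Gaussian comparison and concentration inequalities are in Vershynin (2018), and facts about the Marchenko–Pastur law are in Bai and Silverstein (2010).

## 3 Main results

Let $Y$ be uniform on $\{\pm1\}$ and $X\mid Y\sim\mathcal N(Y\mu,I)$, with $\Delta=\|\mu\|>0$ fixed. We observe $n$ independent copies of $(X,Y)$. Unless stated otherwise, $d/n\to\gamma\in(0,\infty)$.

Fix $p\in(1/2,1)$, and let $f(x;\mu,\theta,\sigma^2)$ be the density of
$$\mathcal G(\mu,\theta,\sigma^2)=(1-p)\,\mathcal N(\mu-\theta,\sigma^2I)+p\,\mathcal N(\mu+\theta,\sigma^2I).$$
The procedure of Bolatov et al. sets $\hat\mu=\frac1n\sum_iX_iY_i$ and fits $(\theta,\sigma^2)$ to the points $X_iY_i$ by EM. Put
$$\beta=2p-1,\qquad\eta=\operatorname{artanh}\beta,\qquad\rho=4p(1-p),\qquad g(x)=\tanh(x-\eta)+\beta=\frac{\rho\tanh x}{1-\beta\tanh x}.$$
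Let $z_i=\hat\mu-X_iY_i$ and $v=\frac1{nd}\sum_i\|z_i\|^2$. Since $\sum_iz_i=0$, their EM updates read
$$\theta_{t+1}=\frac1n\sum_{i=1}^ng\!\left(\frac{z_i^\top\theta_t}{\sigma_t^2}\right)z_i,\qquad\sigma_t^2=v-\frac{\|\theta_t\|^2}d.\tag{1}$$
(Their finite-sample analysis centres the data at the unknown $\mu$. We study the implementable version, centred at $\hat\mu$.) A start is *admissible* if $\sigma_0^2>0$. Their classifier is
$$\hat h_t(x)=\operatorname{sgn}\big[f(x;\hat\mu,\theta_t,\sigma_t^2)-f(x;-\hat\mu,\theta_t,\sigma_t^2)\big].\tag{2}$$

The fixed point $\theta=0$ gives LDA, whose error tends to $\Phi(-\Delta^2/\sqrt{\Delta^2+\gamma})$. This is the right benchmark: LDA is the Bayes rule when $\mu$ is uniform on the sphere of radius $\Delta$, and its risk is constant there, so it is minimax. With $\operatorname{Err}$ denoting the test error given the sample, define
$$\operatorname{Exc}[h]=\operatorname{Err}[h]-\operatorname{Err}[\mathrm{LDA}].$$

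**The threshold.** Let
$$\kappa=\max_{x\ne0}\frac{g(x)}x\in(\rho,1),\qquad\Psi(\lambda)=\frac1\lambda-\frac\rho{\lambda-\rho}\quad(\lambda>\rho).$$
The function $\Psi$ increases up to $\lambda_0=\rho/(1-\sqrt\rho)$ and then decreases to zero. Define
$$\gamma^*(p)=\Psi\big(\max\{\kappa,\lambda_0\}\big),\qquad\gamma_{\rm sp}(p)=\Psi(\lambda_0)=(\rho^{-1/2}-1)^2.\tag{3}$$
The norm of the Jacobian of (1) at zero tends to $\Lambda=\rho(1+\sqrt\gamma)^2$, which is below one exactly when $\gamma<\gamma_{\rm sp}$.

Our first result gives exponential convergence all the way up to $\gamma^*$.

**Theorem 1.** *Let $\gamma<\gamma^*(p)$. There are $r,c,C>0$, depending only on $p$ and $\gamma$, with the following properties.*

*(a) Whenever $d\le\gamma n$, with probability at least $1-Ce^{-cn}$, simultaneously for all $\|\theta_0\|\le r$ and $t\ge1$,*
$$|\operatorname{Exc}[\hat h_t]|\le\|\theta_t\|\le Ce^{-ct}.\tag{4}$$

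*(b) If $p\le0.7$, or if $\gamma<(\kappa^{-1/2}-1)^2$, then w.h.p. (4) holds for all admissible starts.*

Our second result shows that no smaller ball can save the guarantee beyond $\gamma^*$.

**Theorem 2.** *Let $\gamma>\gamma^*(p)$ and $r>0$. There is $c>0$ with the following properties.*

*(a) If $\gamma\ge\gamma_{\rm sp}$, then for every sufficiently large fixed $T$ there is a non-random start with $\|\theta_0\|\le r$ such that $\operatorname{Exc}[\hat h_T]\ge cT^{-9}$ w.h.p.*

*(b) If $\gamma<\gamma_{\rm sp}$, then w.h.p. the ball $\|\theta\|\le r$ contains at least $e^{cn}$ fixed points of EM at mutual distances at least $c$. It also contains a fixed point from which $\operatorname{Exc}[\hat h_t]\ge c$ for all $t$.*

The failure of EM is not confined to special starts. Our third result concerns the KL divergence, on which the analysis of Bolatov et al. rests. It also covers the rule $\check h_t$ obtained from (2) by using $-\theta_t$ for the negative class. This is the plug-in rule for the fitted law of $XY$.

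**Theorem 3.** *Let $\gamma>\gamma^*(p)$, and let $\theta_0$ be non-random with any fixed norm $r>0$. For each $t$, the divergence $D_{\rm KL}[\mathcal N(0,I)\,\|\,\mathcal G(0,\theta_t,\sigma_t^2)]$ has a limit $D_t$ in probability, and*
$$\limsup_{t\to\infty}D_t\log t\ge c,$$
*where $c>0$ does not depend on $r$. If $\theta_0\perp\mu$, the same holds for the limit of $\operatorname{Exc}[\check h_t]$.*

Thus, for arbitrarily small $\epsilon$, the limiting divergence still exceeds $\epsilon$ at some time beyond $e^{c/\epsilon}$.

**Numerical values.** The ratio
$$\frac{\kappa}{\lambda_0}=(1-\sqrt\rho)\max_{x>0}\frac{\tanh x}{x(1-\beta\tanh x)}$$
increases with $p$. Hence the two branches of (3) meet only once, at $p\approx0.909$. Evaluating (3) gives:

| $p$ | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|---|---|---|
| $\gamma^*$ | 0.000425 | 0.00830 | 0.0625 | 0.444 | 1.06 | 1.80 | 2.52 |
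| $\gamma_{\rm sp}$ | 0.000425 | 0.00830 | 0.0625 | 0.444 | 1.67 | 16.2 | 220 |

For example, $p=0.6$ needs about $2352$ observations per dimension. As $p\to1/2$ we have $\gamma^*\sim(2p-1)^4/4$, which matches the order in Dwivedi et al. (2020).

As $p\to1$ we have $\kappa\sim2/\eta$, so
$$\gamma^*\sim(\kappa^{-1/2}-1)^2\sim\tfrac14\log\tfrac1{1-p}.$$
Therefore $\gamma^*$ is also the threshold for *global* exponential convergence, exactly for $p\le0.7$ and asymptotically as $p\to1$.

The following heuristic guides the proofs. An observation affects its own score $z_i^\top\theta$ with coefficient $\|z_i\|^2/n\approx\gamma$. The other observations amplify this by a factor $\chi$, which is infinite beyond $\gamma_{\rm sp}$. A self-sustaining score solves $x=\gamma\chi g(x)$, which has a nonzero solution once $\gamma\chi\kappa\ge1$.

Section 4 studies the iterates on both sides of the threshold. Section 5 deduces Theorems 1–3. Appendix A contains the deferred proofs.

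## 4 Convergence of the EM iterates

Let $Z$ be the matrix with rows $z_i^\top$. Then $Z=\Pi W$, where $W$ has independent standard normal entries and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The matrix $Z$ is independent of $\hat\mu$. Also, $ndv$ is chi-square with $(n-1)d$ degrees of freedom, and $\|W\|/\sqrt n\to1+\sqrt\gamma$.

We use $g(0)=0$, $g'(0)=\rho$, $0<g'\le1$, $|g''|\le1$ and $|g|\le2$. With $c_p(x)=pe^x+(1-p)e^{-x}$,
$$\log f(x;\mu,\theta,\sigma^2)=-\frac d2\log(2\pi\sigma^2)-\frac{\|x-\mu\|^2+\|\theta\|^2}{2\sigma^2}+\log c_p\!\left(\frac{\theta^\top(x-\mu)}{\sigma^2}\right).\tag{5}$$
Put $V(x)=\int_0^xg=\log c_p(-x)+\beta x$. This function is convex and satisfies $0\le V(x)\le\kappa x^2/2$.

### 4.1 Analysis below the threshold

**The loss function.** Let $\sigma^2=v-\|\theta\|^2/d$ and $u=\theta/\sigma^2$. The map $\theta\mapsto u$ is a radial bijection from the admissible ball onto $\mathbb R^d$. It is the gradient of $-\frac d2\log(1-\|\theta\|^2/(dv))$, whose Hessian is at least $I/v$. The Legendre transform $\Omega$ of this function therefore satisfies
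$$\Omega(0)=0,\qquad\nabla\Omega(u)=\theta,\qquad0\preceq\nabla^2\Omega\preceq vI.$$
Throughout, write $x=Zu$, and set
$$L(u)=\Omega(u)-\frac1n\sum_iV(x_i).$$
By (1), $\nabla L(u_t)=\theta_t-\theta_{t+1}$, so critical points of $L$ are fixed points of EM. Convexity of $V$, followed by convexity and $v$-smoothness of $\Omega$, gives
$$L(u_t)-L(u_{t+1})\ge\Omega(u_t)-\Omega(u_{t+1})-\theta_{t+1}^\top(u_t-u_{t+1})\ge\frac{\|\nabla L(u_t)\|^2}{2v}.\tag{6}$$
As in Bolatov et al., exponential convergence will follow from a Polyak–Łojasiewicz inequality. Ours is for the empirical loss.

**Lemma 4.** *Let $\epsilon\in(0,1/2]$. Suppose that, for all $\|u\|\le r_0$,*
$$|\sigma^2-1|\le\epsilon,\qquad\frac1n\sum_ix_ig(x_i)\le(1-2\epsilon)\|u\|^2.\tag{7}$$
*If $u_0,\dots,u_t$ lie in this ball, then $\|u_t\|^2\le\frac2\epsilon(1-\epsilon^2/3)^t\|u_0\|^2$.*

*Proof.* In the ball, $u^\top\nabla L(u)\ge\epsilon\|u\|^2$. Integrating along rays gives $L(u)\ge\frac\epsilon2\|u\|^2$. Since $v\le3/2$, we also have $L(u)\le\Omega(u)\le\|u\|^2$. Thus $\|\nabla L\|^2\ge\epsilon^2L$, and (6) gives $L(u_{s+1})\le(1-\epsilon^2/3)L(u_s)$. ∎

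**Reweighting a few observations.** For small $u$, most scores $x_i$ are near zero, where $g$ has slope $\rho$. A few may have $g(x_i)/x_i$ as large as $\kappa$. The next lemma accounts for them.

**Lemma 5.** *Let $\lambda>\rho$ and $\gamma<\Psi(\lambda)$. For all sufficiently small $\epsilon>0$ and all $d\le\gamma n$, with probability at least $1-Ce^{-cn}$,*
$$(\rho+\epsilon)\sum_{i\notin J}x_i^2+\lambda\sum_{i\in J}x_i^2\le(1-2\epsilon)n\|u\|^2\tag{8}$$
*for all $u\in\mathbb R^d$ and all index sets with $|J|\le\epsilon n$.*

Taking $J=\emptyset$ gives $\|Z\|^2\le n/\rho$. Consequently,
$$\text{(8) applies to }J=\{i:|x_i|>\epsilon\}\quad\text{whenever}\quad\|u\|\le r_0:=\sqrt{\rho\epsilon^3}.\tag{9}$$
On this ball, $|v-1|\le\epsilon/2$ implies $|\sigma^2-1|\le\epsilon$.

For moderate weights, no restriction on $\|u\|$ is needed.

**Lemma 6.** *If $p\le0.7$ and $\gamma<\gamma^*(p)$, then for some $\epsilon>0$, w.h.p. the second inequality in (7) holds for all $u\in\mathbb R^d$.*

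### 4.2 Trajectories above the threshold

**The amplification factor.** Let $m_j$ be the moments of the Marchenko–Pastur law with ratio $\gamma$, the limiting spectral law of $Z^\top Z/n$. Put $\tilde m_0=1$ and $\tilde m_j=\gamma m_j$ for $j\ge1$. It is standard that
$$m_{j+1}=\sum_{i=0}^j\tilde m_im_{j-i},\qquad c\,(j+1)^{-3/2}\le\frac{m_j}{(1+\sqrt\gamma)^{2j}}\le1.\tag{10}$$
Define $\chi=\sum_{j\ge0}\rho^jm_j\in(1,\infty]$.

**Lemma 7.** *If $\gamma>\gamma^*$, then $\gamma\chi\kappa>1$. If also $\gamma<\gamma_{\rm sp}$, then $\lambda=1/(\gamma\chi)$ satisfies $\Psi(\lambda)=\gamma$ and $\lambda_0<\lambda<\kappa$.*

*Proof.* If $\gamma>\gamma_{\rm sp}$, then $\chi=\infty$ by (10). Otherwise, the Marchenko–Pastur Stieltjes transform identifies $\chi$ as the smaller root of $\chi=1+\rho\chi(1+\gamma(\chi-1))$. Substituting $\chi=1/(\gamma\lambda)$ shows that $\lambda$ is the larger root of $\Psi(\lambda)=\gamma$. Hence $\lambda\ge\lambda_0$, strictly if $\gamma<\gamma_{\rm sp}$. Since $\gamma>\gamma^*$ and $\Psi$ decreases on $[\lambda_0,\infty)$, we get $\lambda<\kappa$. ∎

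**State evolution.** We use the following special case of the state evolution theorem for general first-order methods (Celentano et al., 2020; Han, 2025, Section 3).

Let $f_t:\mathbb R\to\mathbb R$ have bounded derivatives of orders one to three. Let $\vartheta_0$ be non-random with norm $r$; by rotation invariance it may be taken proportional to $\mathbf 1$. Put $\vartheta_{t+1}=\frac1nW^\top f_t(W\vartheta_t)$. Recursively define numbers $R_{ts}$ with $R_{tt}=1$, a centred Gaussian sequence $(\xi_t)$ with covariance $Q$, and functions $U_t$ of $\xi_0,\dots,\xi_t$ by
$$\begin{aligned}
U_t&=\xi_t+\gamma\sum_{s<t}R_{t,s+1}f_s(U_s),\\
R_{t+1,s}&=\sum_{k=s}^t\mathbb E[f_t'(U_t)G_{tk}]\,R_{ks},\qquad G_{tk}=\partial U_t/\partial\xi_k,\\
Q_{ts}&=r^2R_{t0}R_{s0}+\gamma\sum_{i<t,\;j<s}R_{t,i+1}R_{s,j+1}\,\mathbb E[f_i(U_i)f_j(U_j)].
\end{aligned}\tag{11}$$
The theorem states that, for fixed $s,t$ and in probability,
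$$\vartheta_t^\top\vartheta_s\to Q_{ts},\qquad\frac1n\sum_i\varphi\big((W\vartheta_t)_i\big)\to\mathbb E\varphi(U_t)$$
for every differentiable $\varphi$ with $|\varphi'(x)|\le C(1+|x|)$.

We take $f_t=g-\bar g_t$, where $\bar g_t=\mathbb Eg(U_t)$, and write $q_t=\sqrt{Q_{tt}}$. Then $G_{tt}=1$ and
$$G_{ts}=\gamma\sum_{k=s}^{t-1}R_{t,k+1}\,g'(U_k)\,G_{ks}\qquad(s<t).\tag{12}$$
If $g'$ were a constant $\alpha$, then (10)–(12) would give
$$R_{ts}=\alpha^{t-s}m_{t-s},\qquad G_{ts}=\alpha^{t-s}\tilde m_{t-s}.\tag{13}$$

**Lemma 8.** *For non-random $\theta_0$ of norm $r>0$, the EM iterates satisfy $\theta_t^\top\theta_s\to Q_{ts}$ in probability. Moreover,*
$$\|U_t\|_{L^2}\le(1+\sqrt\gamma)q_t,\qquad q_{t+1}\le(1+\sqrt\gamma)\|g(U_t)\|_{L^2},\tag{14}$$
*and $0\le R_{ts}\le m_{t-s}$, $0\le G_{ts}\le\tilde m_{t-s}$, $Q_{ts}\ge0$, $q_t>0$.*

**Fast convergence is impossible.** If the iterates converged quickly, a positive fraction of observations would be captured by the minority component and never released.

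**Theorem 9.** *If $\gamma>\gamma^*$, there is $\tau=\tau(p,\gamma)>0$ such that $\limsup_tq_t^2\log t\ge\tau^2/2$ for every $r>0$.*

*Proof.* Choose $a>0$ with $g(a)=\kappa a$. By Lemma 7 there is an integer $M$ for which
$$2\tau:=\gamma g(a)\sum_{j<M}\rho^jm_j-a>0.$$
Suppose that $\limsup_tq_t^2\log t<\tau^2/2$. Then $\sum_t\Phi(-\tau/q_t)<\infty$. By (14), $U_t\to0$ in $L^2$, so $\bar g_t\to0$ and $g'(U_t)\to\rho$ in probability.

Induction on $j$ in (11) and (12), using bounded convergence, now gives $R_{t,t-j}\to\rho^jm_j$, and $G_{t,t-j}\to\rho^j\tilde m_j$ in probability. Hence there is $T\ge M$ such that, for all $t\ge T$,
$$\bar g_t\le g(a),\qquad\gamma\sum_{j<M}R_{t,t-j}\big(g(a)-\bar g_{t-j-1}\big)\ge a+\tau.\tag{15}$$
Since $\bar g_t<\sup g$, we can choose $K\ge a$ with $g(K)\ge\bar g_t$ for all $t<T$. Consider the event
$$\mathcal A=\{\xi_t\ge K\text{ for all }t<T\}\cap\{\xi_t\ge-\tau\text{ for all }t\ge T\}.$$
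All covariances are nonnegative, so Slepian's inequality gives
$$\Pr[\mathcal A]\ge\prod_{t<T}\Phi(-K/q_t)\prod_{t\ge T}\Phi(\tau/q_t)>0.$$

On $\mathcal A$, we claim that $U_t\ge K$ for $t<T$ and $U_t\ge a$ for $t\ge T$. If this holds before time $t$, every summand in the first line of (11) is nonnegative. For $t<T$ we get $U_t\ge\xi_t\ge K$. For $t\ge T$, keeping the last $M$ summands and using (15) gives $U_t\ge a$.

Thus $\Pr[U_t\ge a]\ge\Pr[\mathcal A]$ for all $t$, contradicting $U_t\to0$. ∎

For the classifier (2) we also need the overlap with the start. Its limit is given by $\theta_T^\top\theta_0/r\to rR_{T0}$.

**Lemma 10.** *Let $\gamma\ge\gamma_{\rm sp}$. There are $\epsilon_0,c>0$ such that, for all large $T$, the choice $r=\epsilon_0T^{-3}\Lambda^{-T}$ gives $q_T\le6\epsilon_0T^{-3}$ and $rR_{T0}\ge cT^{-9/2}$.*

### 4.3 Fixed points above the threshold

In this subsection, $\gamma^*<\gamma<\gamma_{\rm sp}$ and $\lambda=1/(\gamma\chi)$. The next lemma shows that a single score can be moved at quadratic cost $\lambda$.

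**Lemma 11.** *W.h.p. there are $w_1,\dots,w_n\in\mathbb R^d$ such that, uniformly in $i$, $\|w_i\|=O(n^{-1/2})$ and the vector $y=Zw_i$ satisfies*
$$y_i=1,\qquad\sum_{j\ne i}y_j^4=O(1/n),\qquad n\|w_i\|^2-\rho\sum_{j\ne i}y_j^2=\lambda+o(1).$$

**Theorem 12.** *For every $r>0$ there is $c>0$ such that w.h.p. the ball $\|\theta\|\le r$ contains at least $e^{cn}$ fixed points of EM at mutual distances at least $c$.*

*Proof.* We modify the loss to reward memorizing a chosen set of observations. We then show that the modification is locally constant at the minimizer.

*Step 1: two potentials.* Let $P(x)=\lambda x^2/2-V(x)$. We have $\rho<\lambda<\kappa$, and $P''=\lambda-g'$ has at most two zeros. So $P$ has exactly three critical points $0<a<b$, and $0$ and $b$ are nondegenerate local minima.

Choose a closed interval $\mathcal I\subset(0,b)$ around $a$ on which $P>\max\{P(0),P(b)\}$. Let $\psi$ be smooth and nondecreasing, equal to $0$ to the left of $\mathcal I$ and to $1$ to its right.

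Fix a small $\tau>0$. The function $P(x)\mp\tau x$ has a unique minimizer $\ell_\pm$ on $(-\infty,a]$ and a unique minimizer $k_\pm$ on $[a,\infty)$. These lie near $0$ and $b$ respectively, with $\ell_-<0<\ell_+$. Let $B_\pm$ be the right minimum value minus the left one, and put
$$P_\pm=P-B_\pm\psi.$$
For small $\tau$, the values of $P(x)\mp\tau x$ on $\mathcal I$ exceed both minimum values. Hence
$$P_\pm(x)\mp\tau x\ \text{ has exactly two global minimizers, }\ell_\pm\text{ and }k_\pm.\tag{16}$$

To the left of $\mathcal I$, $P_+=P$ is positive except at zero. Elsewhere, (16) gives $P_+(x)\ge\tau(x-\ell_+)>0$. The ratio $P_+(x)/x^2$ also has positive limits at zero and at infinity. So there are constants with
$$P_+(x)\ge c_0x^2,\qquad P_-(x)\ge c_0x^2-C_0,\qquad\lambda':=\lambda-2c_0\in(\lambda_0,\lambda).\tag{17}$$

*Step 2: the minimizer is small.* Let $N=\lceil\nu n\rceil$, where $\nu>0$ is small. In Steps 2–4, constants $C$ do not depend on $\nu$. Given a set $S$ of $N$ indices, assign the sign $-$ to $i\in S$ and $+$ to the others. With the sign of $i$, define
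$$V_i=V+B_\pm\psi,\qquad L_S(u)=\Omega(u)-\frac1n\sum_iV_i(x_i).$$
Since $\Psi(\lambda')>\gamma$, Lemma 5 applies with $\lambda'$. Take $\epsilon<\min\mathcal I$.

If $|x_i|\le\epsilon$, then $V_i(x_i)\le(\rho+\epsilon)x_i^2/2$. In all cases, (17) gives $V_i(x_i)\le\lambda'x_i^2/2+C_0\mathbb 1\{i\in S\}$. On the ball $\|u\|\le r_0$ we have $\Omega(u)\ge(1-\epsilon)\|u\|^2/2$, so (9) yields
$$L_S(u)\ge\frac\epsilon2\|u\|^2-\frac{C_0N}n.$$
Let $u_S$ minimize $L_S$ on this ball. Since $L_S(0)=0$, we get $\|u_S\|^2\le C\nu$. For small $\nu$, this gives $\|u_S\|\le r_0/2$.

*Step 3: no score lies in $\mathcal I$.* Fix $i$, and put $x=Zu_S$ and $y=Zw_i$. Each $V_j''$ is Lipschitz with $V_j''(0)=\rho$. By Cauchy–Schwarz and Lemma 11,
$$\sum_{j\ne i}y_j^2(|x_j|+|y_j|)\le(\|x\|+\|y\|)\,O(n^{-1/2})\le C\sqrt\nu+o(1).$$
Expand $\Omega$ and the terms $j\ne i$ to second order along $w_i$, using $\nabla^2\Omega\preceq vI$. Uniformly for bounded $s$, we obtain
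$$0\le n\big[L_S(u_S+sw_i)-L_S(u_S)\big]\le P_\pm(x_i+s)-P_\pm(x_i)+\zeta s+C\sqrt\nu+o(1),$$
where $\zeta$ does not depend on $s$.

Suppose that $x_i\in[\ell_\pm,k_\pm]$. Average this inequality over $s=\ell_\pm-x_i$ and $s=k_\pm-x_i$, with weights that give $s$ mean zero. The linear terms cancel. Thus $P_\pm(x_i)\mp\tau x_i$ is within $C\sqrt\nu+o(1)$ of its global minimum.

By (16), for small $\nu$ this excludes $x_i\in\mathcal I$. For $i\in S$, it also excludes $|x_i|\le\tau_1:=|\ell_-|/2$. These conclusions hold on a single event, for all $S$ and $i$.

It follows that $L_S-L$ is constant near $u_S$. So $u_S$ is a local minimizer of $L$ and gives a fixed point of EM.

*Step 4: counting.* The set $J_S=\{i:|z_i^\top u_S|\ge\tau_1/2\}$ has at most $CN$ elements. Suppose that
$$\|u_S-u_{S'}\|^2\le\frac{\rho\tau_1^2N}{8n}.$$
Every $i\in S'\setminus J_S$ contributes at least $\tau_1^2/4$ to $\|Z(u_S-u_{S'})\|^2\le\tau_1^2N/8$. So at least half of $S'$ lies in $J_S$.

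The fraction of $N$-element sets $S'$ with this property is at most $2^N(CN/n)^{N/2}$, which is at most $2^{-N}$ for small $\nu$. Greedy selection therefore gives $2^N$ points $u_S$ at mutual distances at least $\tau_1\sqrt{\rho\nu/8}$.

Finally, $\theta=(1+o(1))u$ uniformly on bounded sets. Choose $\nu$ small enough that all these fixed points have norm at most $r$. ∎

## 5 Proof of Main Results

We first relate the parameter to the classification error. Write $h_\theta$ for the classifier (2) with parameter $\theta$.

**Lemma 13.** *For every admissible $\theta$, $|\operatorname{Exc}[h_\theta]|\le\|\theta\|$. There are also $r_1,c>0$ such that, if $\theta$ is a function of $Z$ and $\mu$ with $\|\theta\|\le r_1$ w.h.p., then*
$$\operatorname{Exc}[h_\theta]\ge c\,(\theta^\top\mu)^2-o_P(1).$$

*Proof.* Put $e=\hat\mu/\|\hat\mu\|$, $\alpha=\theta^\top e$ and $\theta_\perp=\theta-\alpha e$. Given the sample and $Y$, the variables $A=e^\top X$ and $B=\theta_\perp^\top X$ are independent Gaussians. Their means are $Y\delta$ and $Y\omega$, where $\delta=e^\top\mu$ and $\omega=\theta_\perp^\top\mu$.

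We have $(\log c_p)'(x)=\tanh(\eta+x)$. By (5), $h_\theta$ predicts $+1$ exactly when $A>\alpha H(\alpha A+B)$, where
$$H(w)=\frac12\int_{-1}^1\tanh\!\left(\eta+\frac{w+s\,\theta^\top\hat\mu}{\sigma^2}\right)ds.$$
Since $|H|<1$, this rule can differ from LDA only when $|A|\le|\alpha|$. Hence $|\operatorname{Exc}[h_\theta]|\le|\alpha|\le\|\theta\|$.

For the second claim, independence of $Z$ and $\hat\mu$ gives
$$\alpha=\frac{\theta^\top\mu}{\sqrt{\Delta^2+\gamma}}+o_P(1),\qquad\omega=\frac{\gamma\,\theta^\top\mu}{\Delta^2+\gamma}+o_P(1),\qquad\delta=\frac{\Delta^2}{\sqrt{\Delta^2+\gamma}}+o_P(1).$$
On the event $\alpha\omega<0$, both $\alpha$ and $\theta^\top\mu$ are $o_P(1)$, and the claim follows from the first bound.

Assume now that $\alpha\omega\ge0$. For small $r_1$ we have $\alpha^2H'<1$. The rule is then $A>k(B)$, where $k(w)$ is the unique solution of $k=\alpha H(\alpha k+w)$. The derivative $k'$ has the sign of $\alpha$, so $k(w+\omega)\ge k(w)\ge k(w-\omega)$. With $B_0\sim\mathcal N(0,\|\theta_\perp\|^2)$, it follows that
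$$\operatorname{Err}[h_\theta]\ge\mathbb E\,\mathcal E(k(B_0)),\qquad\mathcal E(k):=\tfrac12\Phi(k-\delta)+\tfrac12\Phi(-k-\delta).\tag{18}$$
Here $\mathcal E(0)=\operatorname{Err}[\mathrm{LDA}]$ and $\mathcal E'(k)=\Phi'(k)e^{-\delta^2/2}\sinh(k\delta)$. Thus $\mathcal E(k)-\mathcal E(0)\ge ck^2$ on bounded sets. Finally, for small $r_1$ and all $w\ge0$, we have $|k(w)|\ge|\alpha|\tanh(\eta/2)$. Since $\Pr[B_0\ge0]\ge1/2$, the claim follows. ∎

### 5.1 Proof of Theorem 1

(a) Apply Lemma 5 with $\lambda=\max\{\kappa,\lambda_0\}$. Assume also that $|v-1|\le\epsilon/2$, which fails with probability at most $Ce^{-cn}$.

We have $xg(x)\le\lambda x^2$ for all $x$, and $xg(x)\le(\rho+\epsilon)x^2$ for $|x|\le\epsilon$. By (9), condition (7) holds on $\|u\|\le r_0$. This ball contains the image of $\|\theta\|\le r_0/2$.

Let $\|u_0\|\le\rho r_0\sqrt{\epsilon/8}$. If the iterates stay in the ball up to time $t$, Lemma 4 gives $\|u_t\|\le\rho r_0/2$. Then
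$$\|\theta_{t+1}\|\le\|Z\|^2\|u_t\|/n\le r_0/2.$$
So the iterates stay in the ball forever, and Lemmas 4 and 13 give (4).

(b) W.h.p. the second inequality in (7) holds for all $u$. For $p\le0.7$ this is Lemma 6. In the other case it follows from $xg(x)\le\kappa x^2$ and $\kappa(1+\sqrt\gamma)^2<1$.

Since $Z^\top\mathbf 1=0$ and $|g-\beta|<1$, w.h.p. every iterate with $t\ge1$ satisfies $\|\theta_t\|\le\|Z\|/\sqrt n\le2+\sqrt\gamma$. As $d\to\infty$, $\sigma^2\to1$ uniformly on bounded sets. Apply Lemma 4 from time one with $r_0=2(2+\sqrt\gamma)$, and then Lemma 13. ∎

### 5.2 Proof of Theorem 2

(a) Take $\theta_0=r_T\mu/\Delta$, where $r_T=\epsilon_0T^{-3}\Lambda^{-T}$. For large $T$ we have $r_T\le r$ and $q_T<r_1$. By Lemmas 8 and 10,
$$\theta_T^\top\mu\to\Delta r_TR_{T0}\ge cT^{-9/2}.$$
Lemma 13 completes the proof.

(b) We may assume that $r\le r_1$. Let $\mathcal F$ be the compact set of fixed points in the ball of radius $r$. Theorem 12 gives the first claim.

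The set $\mathcal F$ depends only on $Z$, and its law is rotation invariant. So $\max_{\theta\in\mathcal F}\theta^\top\mu$ has the same law as $\Delta\max_{\theta\in\mathcal F}\theta^\top a/\|a\|$, where $a\sim\mathcal N(0,I_d)$ is independent of $Z$.

By Theorem 12 and Sudakov's minoration, w.h.p. $\mathbb E_a\max_{\theta\in\mathcal F}\theta^\top a\ge c\sqrt n$. This maximum is $r$-Lipschitz in $a$, and $\|a\|/\sqrt n\to\sqrt\gamma$. Hence $\max_{\theta\in\mathcal F}\theta^\top\mu\ge c$ w.h.p. Apply Lemma 13 to a measurably chosen maximizer. ∎

### 5.3 Proof of Theorem 3

By Lemma 8, $\|\theta_t\|\to q_t$, and so $\sigma_t^2=1+O_P(1/n)$. With $\xi\sim\mathcal N(0,1)$, formula (5) shows that the divergence equals
$$\frac d2\Big(\log\sigma_t^2+\frac1{\sigma_t^2}-1\Big)+\frac{\|\theta_t\|^2}{2\sigma_t^2}-\mathbb E_\xi V\!\left(\frac{\|\theta_t\|\xi}{\sigma_t^2}\right).$$
The first term tends to zero. Therefore
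$$D_t=\frac{q_t^2}2-\mathbb EV(q_t\xi)\ge\frac{1-\kappa}2\,q_t^2,$$
and Theorem 9 applies.

Now let $\theta_0\perp\mu$. The law of $\theta_t$ is invariant under rotations fixing $\theta_0$, so $\theta_t^\top\mu\to0$. By independence, also $\theta_t^\top\hat\mu\to0$. By (5), $\check h_t$ predicts $+1$ in the limit when
$$\sqrt{\Delta^2+\gamma}\,A>-\operatorname{artanh}\big(\beta\tanh(q_t\xi)\big),$$
where $A$ is as in Lemma 13 and $\xi$ is independent of $(A,Y)$. The quadratic lower bound on $\mathcal E$ following (18) shows that the limiting excess error is at least $c\min\{q_t^2,1\}$. Theorem 9 applies again. ∎

## 6 Conclusion

The exponential convergence of unbalanced overspecified MDA extends to $n>d/\gamma^*(p)$ and fails for any smaller limiting ratio $n/d$. More imbalance lowers the required sample size, but memorization eventually limits the gain to a logarithm of $1/(1-p)$.

Several finer questions remain open. The exponent $9$ in Theorem 2(a) is not optimized. Theorem 3 takes $n\to\infty$ before $t\to\infty$ and does not rule out extremely slow convergence. For fixed $p>0.7$, we have determined the threshold for a basin of constant radius, but not the threshold for convergence from every start.

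## Appendix A: Deferred Proofs

In A.1 and A.2, $a\sim\mathcal N(0,I_d)$ and $b\sim\mathcal N(0,I_n)$ are independent.

### A.1 Proof of Lemma 5

Since $\gamma<\Psi(\lambda)$, we can fix $\rho'\in(\rho,\lambda)$ with
$$s^2:=\gamma\lambda+\frac{\rho'\lambda}{\lambda-\rho'}<1.$$
Fix $J$, and let $D$ be diagonal with entries $\lambda$ on $J$ and $\rho'$ elsewhere. Since $Z=\mathbb E[W\mid Z]$, Jensen's inequality gives
$$\mathbb E\|D^{1/2}Z\|\le\mathbb E\max\{y^\top Wu:\ \|u\|=1,\ y^\top D^{-1}y\le1\}.$$
Compare $y^\top Wu$ with the process $\|y\|a^\top u+b^\top y$. The mean squared increment of the latter exceeds that of the former by
$$\|y-y'\|^2-2u^\top u'\big(\|y\|\|y'\|-y^\top y'\big)\ge(\|y\|-\|y'\|)^2\ge0.$$
So the Sudakov–Fernique inequality applies. Write
$$y^\top D^{-1}y=\frac{\|y\|^2}\lambda+\Big(\frac1{\rho'}-\frac1\lambda\Big)\|y_{J^c}\|^2.$$
By Cauchy–Schwarz,
$$\|y\|\|a\|+b^\top y\le\Big(\lambda\|a\|^2+\frac{\rho'\lambda}{\lambda-\rho'}\|b\|^2\Big)^{1/2}+\sqrt\lambda\,\|b_J\|.$$
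Hence $\mathbb E\|D^{1/2}Z\|\le(s+\sqrt{\lambda\epsilon})\sqrt n$.

This norm is $\sqrt\lambda$-Lipschitz in $W$. It therefore exceeds its mean by $(1-s)\sqrt n/3$ with probability at most $e^{-n(1-s)^2/(18\lambda)}$. There are at most $e^{n\epsilon\log(e/\epsilon)}$ sets $J$. For small $\epsilon\le\rho'-\rho$, a union bound gives (8). ∎

### A.2 Proof of Lemma 6

**A two-point inequality.** Let $F(x)=xg(x)$. We claim that, for all real $x,x',y$,
$$F(x)+F(x')\le2\sqrt\rho\,y^2+\lambda_0(x-y)^2+\lambda_0(x'+y)^2.\tag{19}$$
The minimum of the right side over $y$ equals
$$\rho\Big[x^2+x'^2+\frac{(x+x')^2}{2\sqrt{\gamma_{\rm sp}}}\Big].$$
From $\sinh(x)/x\le e^{x^2/6}$ we get $(x\coth x)^2=x^2+x^2/\sinh^2x\ge1+2x^2/3$. With $k=2/3-\beta^2$, this gives
$$\frac{F(x)}\rho=\frac{x^2}{x\coth x-\beta x}\le\frac{x^2(1+x^2/3+\beta x)}{1+kx^2}=x^2+\beta F_3(x)-\Big(\frac13-\beta^2\Big)F_4(x),$$
where $F_j(x)=x^j/(1+kx^2)$.

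The function $F_3$ is odd, $0\le F_3'\le3\sqrt{F_4}$, and $F_4$ increases with $|x|$. Hence
$$F_3(x)+F_3(x')\le3|x+x'|\sqrt{F_4(x)+F_4(x')}.$$
Maximizing over the value of the square root yields
$$\frac{F(x)+F(x')}\rho\le x^2+x'^2+\frac{9\beta^2}{4(1/3-\beta^2)}(x+x')^2.$$
For $\beta\le0.4$, the last coefficient is below $2.1$, while $1/(2\sqrt{\gamma_{\rm sp}})>5$. This proves (19).

**All projections are close to symmetric vectors.** Rescale the vector $(\Phi^{-1}(i/(n+1)))_{i\le n}$ to have norm $\sqrt n$, and let $\mathcal S$ be the set of its coordinate permutations. Empirical Gaussian laws converge in Wasserstein-2 distance, so $\operatorname{dist}(b,\mathcal S)=o_P(\sqrt n)$.

Let $\mathcal K\subset\mathbb R^n$ be compact. Apply Gordon's (1985) min–max comparison to
$$\min_{\|u\|=1,\;w\in\mathcal K}\ \max_{\|y\|=1}\ y^\top(Wu-w),$$
with comparison process $a^\top u+y^\top(b-w)$. It gives
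$$\Pr\Big[\min_{\|u\|=1}\operatorname{dist}(Wu,\mathcal K)<1\Big]\le2\Pr\big[\operatorname{dist}(b,\mathcal K)-\|a\|\le1\big].$$
Fix $\gamma'\in(\gamma,\gamma_{\rm sp})$, and take
$$\mathcal K=\{w:\ \|w\|\le(2+\sqrt{\gamma'})\sqrt n,\ \operatorname{dist}(w,\mathcal S)\ge\sqrt{\gamma'n}\}.$$
The right side then tends to zero. So w.h.p., for every unit $u$, the vector $Wu$ lies within $\sqrt{\gamma'n}$ of $\mathcal S$. Since $\Pi$ fixes $\mathcal S$ pointwise, the same holds for $Zu$.

By scaling, for every $u$ there is $y\in\|u\|\mathcal S$ with $\|Zu-y\|^2\le\gamma'n\|u\|^2$. There is an involution $\pi$ with $y_{\pi(i)}=-y_i$. Summing (19) over the triples $(x_i,x_{\pi(i)},y_i)$ gives
$$\frac1n\sum_iF(x_i)\le(\sqrt\rho+\lambda_0\gamma')\|u\|^2.$$
The coefficient is less than $\sqrt\rho+\lambda_0\gamma_{\rm sp}=1$. ∎

### A.3 Proof of Lemma 8

The EM update is $\theta_{t+1}=\frac1nW^\top\Pi g(\Pi W\theta_t/\sigma_t^2)$. Take $\vartheta_0=\theta_0$, and suppose that $\|\theta_t-\vartheta_t\|\to0$. Then $\sigma_t^2\to1$.

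By state evolution, the averages of the entries of $W\vartheta_t$ and $g(W\vartheta_t)$ tend to $\mathbb EU_t=0$ and $\bar g_t$. Since $g$ is Lipschitz and $\|W\|=O_P(\sqrt n)$, it follows that
$$\big\|\Pi g(\Pi W\theta_t/\sigma_t^2)-f_t(W\vartheta_t)\big\|=o_P(\sqrt n).$$
Thus $\|\theta_{t+1}-\vartheta_{t+1}\|\to0$, which proves the first claim by induction. The bounds (14) follow from $\|W\|/\sqrt n\to1+\sqrt\gamma$.

Since $0<g'\le1$, induction in (11) and (12), compared with (13) at $\alpha=1$, gives the bounds on $R$ and $G$. It also gives $R_{t+1,0}\ge\mathbb E[g'(U_t)]R_{t0}>0$, so $q_t\ge rR_{t0}>0$.

Finally, $G\ge0$ means that each $g(U_i)$ is nondecreasing in every $\xi_k$. By Pitt (1982), nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Induction in the last line of (11) gives $Q_{ts}\ge0$. ∎

### A.4 Proof of Lemma 10

Here $\Lambda\ge1$. Put $\rho_\pm=\rho(1\pm1/T)$ and $\bar q_t=6r\Lambda^t$. We prove by induction on $t\le T$ that
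$$q_t\le\bar q_t,\qquad\rho_-^{t-s}m_{t-s}\le R_{ts}\le\rho_+^{t-s}m_{t-s}\quad(s\le t).\tag{20}$$
The case $t=0$ is immediate. Assume (20) up to some time $t<T$. Let
$$\mathcal A=\{|\xi_s|\le T\bar q_s\text{ for all }s\le t\},\qquad\text{so that}\qquad\Pr[\mathcal A^c]\le2Te^{-T^2/2}.$$

Write $U_s=\xi_s'+\gamma\sum_{k<s}R_{s,k+1}g(U_k)$, where $\xi_s'=\xi_s-\gamma\sum_{k<s}R_{s,k+1}\bar g_k$. By (14), $|\bar g_k|\le C\bar q_k$. By (10), $\rho_+^jm_j\le e\Lambda^j$ for $j\le T$. So $|\xi_s'|\le CT\bar q_s$ on $\mathcal A$.

We claim that $|U_s|\le\rho/(2T)$ on $\mathcal A$ for all $s\le t$. If this holds before time $s$, then $|g(U_k)|\le\rho_+|U_k|$ for $k<s$. Comparison with the linear solution (13) gives
$$|U_s|\le\sum_{k\le s}\rho_+^{s-k}\tilde m_{s-k}|\xi_k'|\le CT^2\bar q_s\le\frac{6C\epsilon_0}T.$$
This proves the claim for small $\epsilon_0$.

On $\mathcal A$ we therefore have $|g'(U_s)-\rho|\le\rho/(2T)$. By (12), $G_{tk}/\tilde m_{t-k}$ then lies between $\rho_-^{t-k}$ and $\rho_+^{t-k}$. Off $\mathcal A$, we have $0\le g'(U_t)G_{tk}\le\tilde m_{t-k}$. For large $T$, $\Pr[\mathcal A^c]\le\rho^T/(2T)$, so
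$$\rho_-^{t-k+1}\tilde m_{t-k}\le\mathbb E[g'(U_t)G_{tk}]\le\rho_+^{t-k+1}\tilde m_{t-k}.$$
With (10) and (11), this gives the bounds on $R_{t+1,s}$.

Next, (14) gives, for large $T$,
$$q_{t+1}\le(1+\sqrt\gamma)\big(\rho_+\|U_t\|_{L^2}+2\Pr[\mathcal A^c]^{1/2}\big)\le\Lambda(1+1/T)q_t+r/T.$$
The same inequality holds at all earlier steps. Hence $q_{t+1}\le2er\Lambda^{t+1}\le\bar q_{t+1}$, which closes the induction.

At $t=T$, (20) and (10) give $q_T\le6\epsilon_0T^{-3}$ and $rR_{T0}\ge r\rho_-^Tm_T\ge cT^{-9/2}$. ∎

### A.5 Proof of Lemma 11

Let $A=ZZ^\top/n$. Since $\gamma<\gamma_{\rm sp}$, w.h.p. $\rho\|A\|\le1-c$. On this event, $B=A(I-\rho A)^{-1}$ has bounded norm. By the Marchenko–Pastur law and Lemma 7,
$$\frac1n\operatorname{tr}B\to\gamma\sum_{j\ge0}\rho^jm_{j+1}=\frac{\gamma\chi-\gamma}\rho=\frac1{\lambda-\rho}.$$

We have $B\mathbf 1=0$. Given its spectrum, the law of $B$ is invariant under conjugation by orthogonal maps fixing $\mathbf 1$. Concentration on the sphere and a union bound give $B_{ii}\to1/(\lambda-\rho)$ uniformly in $i$.

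Write
$$Be_i=\frac{B_{ii}}{1-1/n}\,\Pi e_i+b_i.$$
The vector $b_i$ has bounded norm, and its direction is uniform in $\{\mathbf 1,e_i\}^\perp$. On the unit sphere of that subspace, the $\ell_4$ norm is $1$-Lipschitz and has mean $O(n^{-1/4})$. It is therefore $O(n^{-1/4})$ with probability at least $1-Ce^{-c\sqrt n}$. A union bound gives $\sum_{j\ne i}B_{ji}^4=O(1/n)$ for all $i$.

Set
$$w_i=\frac{Z^\top(I-\rho A)^{-1}e_i}{nB_{ii}}.$$
Then $\|w_i\|=O(n^{-1/2})$ and $y=Zw_i=Be_i/B_{ii}$. This gives $y_i=1$ and the fourth-moment bound. Finally,
$$n\|w_i\|^2-\rho\|y\|^2=\frac{e_i^\top(I-\rho A)^{-2}(A-\rho A^2)e_i}{B_{ii}^2}=\frac1{B_{ii}}=\lambda-\rho+o(1).$$
Adding $\rho y_i^2=\rho$ to both sides completes the proof. ∎
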